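\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A short proof of the minimax lower bound in sparse signal detection with heterogeneous variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the lower bound of Laurent, Loubes and Marteau for detecting a $k$-sparse signal in heteroscedastic Gaussian noise, with the original constants. Given a test, we build a signal that it misses by adding $k$ equal portions of energy, one at a time. At each step, Bessel's inequality provides a coordinate where the new portion barely changes the power. No prior on supports and no overlap computation are needed. The same argument yields the sharp Euclidean lower bound of Chhor, Mukherjee and Sen, with an explicit constant.
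\end{abstract}

\section{Introduction}
Suppose that one observes
\begin{equation}\label{mod}
Y_j=\theta_j+\sigma_j\epsilon_j,\quad j\in J,
\end{equation}
where $J=\{1,\ldots,N\}$ or $J=\mathbb{N}^*$, the $\epsilon_j$ are independent standard Gaussian variables, and the noise levels $\sigma_j>0$ are known. The problem is to decide whether the signal $\theta$ vanishes. For $\alpha,\beta\in\,]0,1[$ and a class $\F\subset l_2(J)$ of alternatives, its difficulty is measured by the minimax rate of testing
$$
\rho_2(\F,\alpha,\beta)=\inf_{\Phi_\alpha}\ \inf\Big\{\rho>0:\ \inf_{\theta\in\F,\ \|\theta\|_2\geq\rho}\PP_\theta(\Phi_\alpha=1)>1-\beta\Big\},
$$
where $\Phi_\alpha$ ranges over the tests of level $\alpha$. Our aim is a simpler proof of the main theorem of Laurent, Loubes and Marteau \cite[Theorem 1]{LLM}, which bounds this rate from below when $\F$ consists of $k$-sparse vectors.

\medskip
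The earlier proofs known to us use the second moment method of Ingster \cite{Ing}. Baraud \cite{Bar} treated equal variances, and \cite{LLM} extends his argument to Model (\ref{mod}). One draws a support uniformly at random and writes the second moment of the mixture likelihood ratio as a sum over pairs of supports. Their overlap is hypergeometric, and is compared with a binomial variable through a result quoted from Aldous \cite{Ald}. A second prior is needed in \cite{LLM} for the noisiest coordinates. For equal variances, Collier, Comminges and Tsybakov \cite{CCT} and Rigollet and H\"utter \cite{RH} also use a uniform support and a binomial bound. Chhor, Mukherjee and Sen \cite{CMS} found the exact order of the rate for arbitrary variances, with unspecified constants. Their prior has independent coordinates, so its sparsity is random and has to be controlled, and small values of $k$ need a separate construction.

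We fix the test instead, and construct the alternative greedily. Energy already placed in a coordinate acts on the squared observation as an independent additive noise. Every step is therefore an instance of the case $k=1$, where orthogonality suffices. After $k$ steps the signal is automatically $k$-sparse and has exactly the required norm.

The ingredients are classical. Random signs and the one-spike computation are found in \cite{Ing,Bar}, and in \cite{LLM,CMS} for unequal variances. The additive noise is the noncentral chi-square variable with zero degrees of freedom studied by Siegel \cite{Sie}. Summing the effects of successive small changes is the hybrid argument of cryptography \cite{GM}. A similar relation between the rates for one and for several Gaussian blocks is obtained from overlaps by Zheng and Wang \cite[Corollary 1]{ZW}, for equal variances and up to constants. To our knowledge, the greedy proof and the resulting Proposition \ref{main} are new.

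\medskip
Section 2 states the lower bounds. Section 3 recalls the companion upper bound of \cite{LLM}, and Section 4 shows that our inequality has the right order for all variances. Section 5 contains the proofs; the whole proof of the main theorem is Section \ref{plow}.

\medskip
We close with some notation. The law of $Y=(Y_j)_{j\in J}$ is $\PP_\theta$. A test $\Phi$ is a measurable function of $Y$ equal to $1$ (rejection) or $0$, and it has level $\alpha$ if $\PP_0(\Phi=1)\leq\alpha$. We fix integers $1\leq k\leq n$ with $n\in J$, and write $\sigma_{(1)}\leq\dots\leq\sigma_{(n)}$ for the ordered values of $\sigma_1,\dots,\sigma_n$. The canonical basis of $\mathbb{R}^n$ is $(e_1,\dots,e_n)$.

\section{Lower bounds}
The class of alternatives is
$$
\cS_{k,n}=\big\{\theta\in l_2(J):\ \theta_j=0\text{ for } j>n,\ \ \mathrm{Card}\{j:\theta_j\neq0\}\leq k\big\}.
$$
All our lower bounds come from one inequality.

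\begin{prop}\label{main}
In Model (\ref{mod}), let $\rho>0$ and
$$
G(\rho)=\sum_{j=1}^n\frac{1}{\sinh^2\big(\rho^2/(2k\sigma_j^2)\big)}.
$$
For every test $\Phi$, there exists $\theta\in\cS_{k,n}$ with $\|\theta\|_2=\rho$ such that
$$
\PP_\theta(\Phi=1)\leq\PP_0(\Phi=1)+\frac{k}{\sqrt{2G(\rho)}}.
$$
\end{prop}

Estimating $G$ at one point gives the main theorem.

\begin{theo}[Laurent, Loubes and Marteau]\label{low}
In Model (\ref{mod}), assume that $\alpha+\beta\leq0.59$. Set $\Sigma_{l,k}^2=\sum_{j=l+1}^{l+k}\sigma_{(j)}^2$ and
\begin{equation}\label{rho}
\rho_{k,n}^2=\left[\max_{0\leq l\leq n-k}\Sigma_{l,k}^2\ln\left(1+\frac{n-l}{k^2}\vee\sqrt{\frac{n-l}{k^2}}\right)\right]\vee\Bigg(\sum_{j=n-k+1}^n\sigma_{(j)}^4\Bigg)^{1/2}.
\end{equation}
Every test $\Phi_\alpha$ of level $\alpha$ satisfies
$$
\inf_{\theta\in\cS_{k,n},\ \|\theta\|_2\geq\rho_{k,n}}\PP_\theta(\Phi_\alpha=1)\leq1-\beta .
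$$
Consequently, $\rho_2(\cS_{k,n},\alpha,\beta)\geq\rho_{k,n}$.
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item The ratio $n/k^2$ has a direct explanation. When all $\sigma_j=1$, a well placed portion of energy $u$ raises the power by at most $\frac12\sqrt{(\cosh u-1)/n}$. Hence $k$ portions go unnoticed as long as $\cosh u-1$ is small compared with $n/k^2$.
\item The two terms of (\ref{rho}), and all values of $l$, come from a single construction. They are just different lower estimates of the sum $G$.
\item The construction may choose the same coordinate several times. This is why no sampling without replacement, and hence no hypergeometric law, appears.
\end{enumerate}

\section{Upper bounds}
For completeness we include the upper bound \cite[Theorem 2]{LLM} that accompanies Theorem \ref{low}. Chebyshev's inequality and a union bound suffice to prove it, and we claim no novelty for this. The conditions $n\geq2$ and $\theta\neq0$, implicit in \cite{LLM}, keep the threshold below positive.

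\begin{theo}[Laurent, Loubes and Marteau]\label{up}
Let $n\geq2$. Let $\Phi_\alpha$ reject when at least one of $\sum_{j\leq n}Y_j^2$ and $\max_{j\leq n}Y_j^2/\sigma_j^2$ exceeds its $1-\alpha/2$ quantile under $\PP_0$. This test has level $\alpha$. There is $C=C(\alpha,\beta)$ such that $\PP_\theta(\Phi_\alpha=1)>1-\beta$ for all nonzero $\theta\in\cS_{k,n}$ with
$$
\|\theta\|_2^2\geq C\Big[V\wedge\Big(\ln(n)\sum_{j:\,\theta_j\neq0}\sigma_j^2\Big)\Big],\qquad\text{where } V=\Big(\sum_{j=1}^n\sigma_j^4\Big)^{1/2}.
$$
In particular, $\rho_2^2(\cS_{k,n},\alpha,\beta)\leq C\,[V\wedge\Sigma_{n-k,k}^2\ln(n)]$.
\end{theo}

\section{Minimax rates for arbitrary variances}
Theorems \ref{low} and \ref{up} do not always match. To describe the exact order, set
$$
A(b)=\sum_{j=1}^n\sigma_j^2e^{-b/\sigma_j^2},\qquad B(b)=\Big(\sum_{j=1}^n\sigma_j^4e^{-b/\sigma_j^2}\Big)^{1/2}.
$$
Let $\lambda$ be the smallest $b\geq0$ such that $A(b)\leq kB(b)/2$, and let $\nu=B(\lambda)$. Chhor, Mukherjee and Sen \cite[Theorem 1 and Corollary 2]{CMS} proved that the squared minimax rate is $k\lambda+\nu$, up to factors depending only on the prescribed error probability. Proposition \ref{main} contains the lower half of this result.

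\begin{cor}\label{sharp}
In Model (\ref{mod}), if $\alpha+\beta<1$, then
$$
\rho_2^2(\cS_{k,n},\alpha,\beta)\geq(1-\alpha-\beta)\,(k\lambda\vee\nu).
$$
\end{cor}

In view of the upper bound of \cite{CMS}, the greedy construction thus loses at most a constant factor, whatever the variances.

\section{Proofs}
\subsection{Proof of the lower bounds}\label{plow}
We use a classical property of noncentral chi-square laws (see \cite{Sie}).

\begin{lemma}\label{add}
Let $\epsilon$ be standard Gaussian and $w\geq0$. There is a random variable $Z_w\geq0$, independent of $\epsilon$, such that for every $u\geq0$,
$$
(\sqrt{w+u}+\epsilon)^2\quad\text{and}\quad(\sqrt u+\epsilon)^2+Z_w\quad\text{have the same law.}
$$
\end{lemma}
{\bf Proof.} Let $Z_w$ be the sum of a Poisson$(w/2)$ number of independent exponential variables with mean $2$. For $t\geq0$,
$$
\EE\, e^{-tZ_w}=e^{-wt/(1+2t)},\qquad \EE\, e^{-t(\sqrt u+\epsilon)^2}=\frac{e^{-ut/(1+2t)}}{\sqrt{1+2t}}.
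$$
The product of these Laplace transforms is the second one with $w+u$ in place of $u$. \hfill$\square$

\subsubsection{Proof of Proposition \ref{main}}
For $w\in[0,\infty[^n$, let $f(w)$ be the average of $\PP_\theta(\Phi=1)$ over all choices of signs in
\begin{equation}\label{signs}
\theta=(\pm\sigma_1\sqrt{w_1},\dots,\pm\sigma_n\sqrt{w_n},0,0,\dots).
\end{equation}
After this averaging, the signs of $Y_1,\dots,Y_n$ and the observations $(Y_j)_{j>n}$ are independent of $(Y_1^2,\dots,Y_n^2)$, and their law does not depend on $w$. Integrating them out gives a function $\varphi$ with values in $[0,1]$ such that, for all $w$,
$$
f(w)=\EE\,\varphi\big((\sqrt{w_1}+\epsilon_1)^2,\dots,(\sqrt{w_n}+\epsilon_n)^2\big).
$$

\noindent{\bf One step.} Put $u_j=\rho^2/(k\sigma_j^2)$. We claim that for every $w$ there is $j\leq n$ with
\begin{equation}\label{step}
f(w+u_je_j)-f(w)\leq\frac1{\sqrt{2G(\rho)}}.
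\end{equation}
Take $Z_{w_1},\dots,Z_{w_n}$ as in Lemma \ref{add}, independent of each other and of the $\epsilon_j$, and set
$$
U=\varphi(\epsilon_1^2+Z_{w_1},\dots,\epsilon_n^2+Z_{w_n}),\qquad L_j=e^{-u_j/2}\cosh(\sqrt{u_j}\,\epsilon_j).
$$
By the lemma, $f(w)=\EE U$, and $f(w+u_je_j)$ is the same expectation with $\epsilon_j$ shifted by $\sqrt{u_j}$. Since $U$ is even in $\epsilon_j$,
$$
f(w+u_je_j)=\EE\big[Ue^{\sqrt{u_j}\epsilon_j-u_j/2}\big]=\EE[UL_j].
$$
The variables $L_j-1$ are independent and centered, hence orthogonal. Their variances are $v_j=\cosh u_j-1=2\sinh^2(u_j/2)$. Bessel's inequality gives
$$
\sum_{j=1}^n\frac{\big(f(w+u_je_j)-f(w)\big)^2}{v_j}
=\sum_{j=1}^n\frac{\big(\EE[(U-\frac12)(L_j-1)]\big)^2}{v_j}
\leq\EE\big[(U-\tfrac12)^2\big]\leq\frac14 .
$$
As $\sum_j1/v_j=G(\rho)/2$, the smallest numerator is at most $1/(2G(\rho))$. This proves (\ref{step}).

\medskip
\noindent{\bf Iteration.} Start from $w=0$, where $f(0)=\PP_0(\Phi=1)$, and apply (\ref{step}) $k$ times. Each step changes one coordinate and adds $\rho^2/k$ to $\sum_j\sigma_j^2w_j$. For the final $w$, all the vectors (\ref{signs}) therefore lie in $\cS_{k,n}$ and have norm $\rho$. At one of them, the power is at most the average $f(w)\leq f(0)+k/\sqrt{2G(\rho)}$. \hfill$\square$

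\subsubsection{Proof of Theorem \ref{low}}
Let $\rho=\rho_{k,n}$. Since $1/\sqrt6<0.41\leq1-\alpha-\beta$, it suffices by Proposition \ref{main} to show that $G(\rho)\geq3k^2$. Write $G(\rho)=\sum_jg(s_j)$, where $s_j=2k\sigma_{(j)}^2/\rho^2$ and, for $s>0$,
\begin{equation}\label{g}
g(s)=\frac1{\sinh^2(1/s)}=\coth^2(1/s)-1\geq s^2-1 .
\end{equation}
If the maximum in (\ref{rho}) is attained by the last term, then
$$
G(\rho)\geq\sum_{j=n-k+1}^n(s_j^2-1)=4k^2-k\geq3k^2 .
$$

Otherwise $\rho^2=\Sigma_{l,k}^2\ln(1+y)$ for some $l$, with $x=(n-l)/k^2$ and $y=x\vee\sqrt x$. The mean of $s_{l+1},\dots,s_n$ is at least that of $s_{l+1},\dots,s_{l+k}$, which equals $2/\ln(1+y)$. The function $g$ is increasing and convex, because
$$
g'(s)=\frac{2\coth(1/s)}{(s\sinh(1/s))^2}>0
$$
has an increasing numerator and a decreasing denominator. By Jensen's inequality,
$$
G(\rho)\geq(n-l)\,g\Big(\frac2{\ln(1+y)}\Big)=4k^2\,\frac{x(1+y)}{y^2}\geq4k^2,
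$$
where the last step holds because $y^2$ is either $x$ or $xy$. \hfill$\square$

\subsection{Proof of the upper bounds}
We prove Theorem \ref{up}. The level follows from the union bound. For $\theta\in\cS_{k,n}$, the statistic $T=\sum_{j\leq n}(Y_j^2-\sigma_j^2)$ has mean $\|\theta\|_2^2$ and variance
$$
2V^2+4\sum_j\sigma_j^2\theta_j^2\leq2V^2+4V\|\theta\|_2^2 .
$$
Bound the two null quantiles by Chebyshev's inequality and by $\PP(|\epsilon_1|>t)\leq e^{-t^2/2}$. This shows that $\Phi_\alpha=0$ implies both $T\leq2V/\sqrt\alpha$ and $\max_{j\leq n}Y_j^2/\sigma_j^2\leq2\ln(2n/\alpha)$.

Let $C\geq4/\sqrt\alpha$ and let $\theta$ be as in the theorem. If $\|\theta\|_2^2\geq CV$, acceptance forces $T\leq\|\theta\|_2^2/2$. By Chebyshev's inequality, this has probability at most $8/C^2+16/C$. Otherwise some $j$ satisfies $\theta_j^2\geq C\sigma_j^2\ln n$, and acceptance forces
$$
|\epsilon_j|\geq\sqrt{C\ln n}-\sqrt{2\ln(2n/\alpha)}\geq(\sqrt C-\sqrt2)\sqrt{\ln2}-\sqrt{2\ln(2/\alpha)} .
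$$
Both probabilities are smaller than $\beta$ once $C$ is large enough in terms of $\alpha$ and $\beta$. \hfill$\square$

\subsection{Proof of the minimax rates for arbitrary variances}
We prove Corollary \ref{sharp}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
A(b)^2/B(b)^2\leq\sum_{j=1}^ne^{-b/\sigma_j^2}.
\end{equation}
The right side tends to $0$ as $b\to\infty$, so $\lambda$ is well defined. If $\lambda>0$, then $A(\lambda)=kB(\lambda)/2$ by continuity. In that case $\sinh t\leq e^t/2$ and (\ref{cs}) yield
$$
G(\sqrt{k\lambda})\geq4\sum_{j=1}^ne^{-\lambda/\sigma_j^2}\geq k^2 .
$$
Next, (\ref{g}) shows that $g(s)\geq0\vee(s^2-1)\geq p\,(s^2-s)$ for all $p\in[0,1]$. Hence, whether or not $\lambda>0$,
$$
G(\sqrt\nu)\geq\sum_{j=1}^ne^{-\lambda/\sigma_j^2}\Big(\frac{4k^2\sigma_j^4}{\nu^2}-\frac{2k\sigma_j^2}{\nu}\Big)=4k^2-\frac{2kA(\lambda)}{\nu}\geq3k^2 .
$$
Thus $G(\sqrt r)\geq k^2$ for $r=k\lambda\vee\nu$. Let $c=1-\alpha-\beta$. Since $\sinh(ct)\leq c\sinh t$ for $t\geq0$, we have $G(\sqrt{cr})\geq k^2/c^2$. By Proposition \ref{main}, every test of level $\alpha$ has power at most $\alpha+c/\sqrt2\leq1-\beta$ at some $\theta\in\cS_{k,n}$ with $\|\theta\|_2^2=cr$. \hfill$\square$

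\end{document}
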